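# Radii of Robust Feasibility for Potential-Based Networks: Approximating Technical Capacities under Overlapping Potential Bounds

Claude

*Autonomous unpublished manuscript*

The technical capacities of a gas network form a vector of radii of robust feasibility, one for each entry and exit. The set of feasible vectors is nonconvex, and optimizing over it is NP-hard already on trees. We study passive networks of arbitrary topology, without flow bounds, whose potential intervals share a subinterval. Let $\omega$ be the overall potential range divided by the length of this subinterval, $\kappa$ the ratio of the total to the smallest conductance, and $m$ the number of entries and exits. We first show that the feasible set is a union of polynomially many polyhedra, up to scaling by $O(\sqrt{\omega\log 2\kappa})$ for gas and by $O(\omega)$ for linear flows. We then give randomized polynomial-time algorithms that allow arbitrary linear side constraints. They reach the optimal value with capacities that become feasible after division by a stated factor. For linear flows, this factor is $O(\omega)$, and hence constant for uniform bounds, whereas $\omega^{1-\varepsilon}$ is impossible unless NP = RP. For gas, we assume that the total entry and exit capacities of an optimal solution are within a constant factor of each other. The factor is then $O(\sqrt{\omega\log 2\kappa})$ on planar networks and larger by $O(\log^{3/2}m)$ in general.

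*Key words:* Robust optimization, Robust feasibility, Potential-based flows, Technical capacities, Approximation algorithms

## 1. Introduction

A robust optimization model is only useful if its uncertainty set leaves room for a feasible solution. The radius of robust feasibility (RRF) measures how far a given set can be scaled before this fails, see the survey by Goberna et al. (2022). Liers et al. (2022) extend the RRF to mixed-integer problems with safe variables and constraints. They present their work as a first step towards a problem that they describe as unsolved in general, namely computing the technical capacities of a gas network.

In this problem, the network operator assigns a bound to every entry and exit. All balanced injections and withdrawals within these bounds must be transportable, see Koch et al. (2015). There is thus one radius per entry and exit, and flows and pressures adjust to the scenario.

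Two difficulties arise. The first is to validate a single vector of radii, called a booking. This takes polynomial time for linear flows, on trees, and on a cycle (Labbé et al. 2020, 2021), but it is coNP-hard in general (Thürauf 2022). The second difficulty is that the feasible bookings form a nonconvex set. Optimizing over them is NP-hard even on trees (Schewe et al. 2020), and the exact reformulations of Schewe et al. (2022) rely on the tree structure. We are not aware of a published approximation guarantee for general networks.

We show that the second difficulty costs only a constant factor in a natural relaxation. Every feasible booking has a *hub*, which is a probability distribution on the entries and exits to which the booking is well connected. For a fixed hub and throughput, the remaining conditions are linear. Our main result is that a short random process, which does not depend on the booking, finds a hub of constant quality with probability almost $1/m$.

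The proofs use several earlier ideas. Routing through a hub is familiar from the hose model (Goyal et al. 2013). That few hubs suffice is analogous to the bound on the number of tangles in Robertson and Seymour (1991). For ordinary cuts, one could use tree decompositions such as those of Räcke et al. (2014) and Agassy et al. (2025), but these lose a logarithmic factor even on grids. We instead combine spreading constraints (Even et al. 1999) with an exchange argument, in the spirit of the well-linked separators of Räcke et al. (2014). The random process is a form of stochastic localization (Eldan 2013, Chen and Eldan 2022), and its role resembles that of filtering in list-decodable estimation (Diakonikolas et al. 2018).

All results concern passive networks without flow bounds and with overlapping potential intervals. Our contributions are as follows.

(i) In Section 2, we compare the feasible bookings with a relaxation defined by energies of test functions.

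(ii) In Section 3, we prove the main result on hubs. It implies that the relaxation is, up to an absolute constant, a union of polynomially many polyhedra.

(iii) In Section 4, we derive the approximation algorithms. In the nonlinear case, the factor grows linearly with the imbalance between total entry and exit capacity. In the linear case, there is no such dependence, and we show that the exponent of $\omega$ is optimal unless NP = RP.

## 2. Relations between Feasible Bookings and Their Relaxation

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes and rational conductances $c_e>0$. The entries $V_+$ and the exits $V_-$ are disjoint and nonempty. We call $T:=V_+\cup V_-$ the set of terminals and put $m:=|T|$.

For a vector $a$, a set $S$, and a function $f$ on $V$, we write $a(S):=\sum_{v\in S}a_v$ and $a(f):=\sum_v a_vf(v)$. Expressions such as $a(f=1)$ refer to the corresponding set of nodes. Vectors on $T$ are extended by zero. We also write $[t]:=\min\{1,\max\{0,t\}\}$ and $|\nabla_ef|:=|f(u)-f(v)|$ for $e=uv$.

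Fix a rational $p\in(1,2]$. A load $x\in\mathbb R^V$ with $x(V)=0$ induces a potential $\pi$ through

$$\sum_{u:\,uv\in E}c_{uv}\operatorname{sgn}(\pi_v-\pi_u)\,|\pi_v-\pi_u|^{p-1}=x_v,\qquad v\in V. \tag{1}$$

For $p=3/2$, this is the Weymouth model of gas flow, in which $\pi$ is the squared pressure. For $p=2$, it is the linear model. The energy of $f$ is

$$\mathcal E(f):=\sum_{e\in E}c_e|\nabla_ef|^p .$$

The solutions of (1) are the minimizers of $\mathcal E(\pi)/p-x(\pi)$. They exist and are unique up to a shift.

A booking is a vector $b\in\mathbb R^T_{\ge0}$. Let $b^\pm$ be its restriction to $V_\pm$. Its throughput is $k(b):=\min\{b(V_+),b(V_-)\}$, and its uncertainty set is

$$\mathcal U(b):=\{x\in\mathbb R^V: x(V)=0,\ -b^-\le x\le b^+\}.$$

The booking is feasible, written $b\in\mathcal F$, if every $x\in\mathcal U(b)$ has a potential with $\pi_v^-\le\pi_v\le\pi_v^+$ for all $v$. The technical capacity problem is

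$$\max\{w(b): b\in\mathcal C\cap\mathcal F\}. \tag{TC}$$

Here, $\mathcal C\subset\mathbb R^T_{\ge0}$ is a rational polytope and $w$ is the minimum of finitely many rational linear functions. This covers weighted sums of radii, the throughput, and a single radius along a given direction.

**Assumption 1.** *Every interval $[\pi^-_v,\pi^+_v]$ contains $[0,1]$.*

If the intervals share any subinterval of positive length, Assumption 1 is a choice of units. We define

$$\omega:=\max_v\pi_v^+-\min_v\pi^-_v,\qquad \bar c:=\sum_ec_e,\qquad \kappa:=\frac{\bar c}{\min_ec_e},\qquad \eta:=n^{1-p}\min_ec_e,$$

and $L:=\lceil\log_2(8\bar c/\eta)\rceil$. Since $\kappa\ge n-1$, we have $L=O(\log2\kappa)$. Hölder's inequality along a path gives the following.

**Observation 1.** *If $f$ attains both $0$ and $1$, then $\mathcal E(f)\ge\eta$.*

Our relaxation is

$$\mathcal K:=\big\{b\ge0:\ \min\{b^+(f=1),\,b^-(f=0)\}\le\mathcal E(f)\ \text{ for all } f\colon V\to[0,1]\big\}.$$

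Replacing $f$ by $1-f$ shows that entries and exits play symmetric roles. The indicator function of $V_+$ shows that $k(b)\le\bar c$ for $b\in\mathcal K$.

**Theorem 1.** *Under Assumption 1, we have $\mathcal F\subseteq\omega^{p-1}\mathcal K$ and $\mathcal K\subseteq2(4L)^{p-1}\mathcal F$.*

The proof is a discrete version of the classical level-set iteration, see Stampacchia (1965). It uses the following estimate.

**Lemma 1.** *Let $\pi$ solve (1). For $t\in\mathbb R$ and $\delta>0$,*

$$\mathcal E\big([(\pi-t)/\delta]\big)\le\delta^{-p}\int_t^{t+\delta}x(\pi>z)\,dz .$$

*Proof.* Let $o_e$ be the length of the part of $[t,t+\delta]$ that lies between the potentials at the ends of $e$. The left side equals $\delta^{-p}\sum_ec_eo_e^p$, which is at most $\delta^{-p}\sum_ec_e|\nabla_e\pi|^{p-1}o_e$. By (1), the sum of $c_e|\nabla_e\pi|^{p-1}$ over the edges leaving $\{\pi>z\}$ is $x(\pi>z)$. Integration over $z$ proves the claim. □

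*Proof of Theorem 1.* Let $b\in\mathcal F$ and $f\colon V\to[0,1]$. Choose $x\in\mathcal U(b)$ that sends $F:=\min\{b^+(f=1),b^-(f=0)\}$ units from $\{f=1\}$ to $\{f=0\}$. Its potential satisfies $\mathcal E(\pi)=x(\pi)\le\omega F$. By (1) and Hölder's inequality,

$$F=x(f)\le\mathcal E(\pi)^{1-1/p}\,\mathcal E(f)^{1/p}.$$

Hence $F\le\omega^{p-1}\mathcal E(f)$, which proves the first inclusion.

Now let $\delta:=1/(4L)$, $b\in\frac12\delta^{p-1}\mathcal K$, and $x\in\mathcal U(b)$. It suffices to show that the potential $\pi$ of $x$ has range at most $1$. Suppose otherwise, and let $t$ be the midpoint of its range. By symmetry, we may assume $b^+(\pi\ge t)\le b^-(\pi\le t)$. Put $B_j:=b^+(\pi\ge t+j\delta)$. Then $B_0\le k(b)\le\bar c$ and $B_{j+1}\le b^-(\pi\le t+j\delta)$. The definition of $\mathcal K$ and Lemma 1 give

$$B_{j+1}\le\tfrac12\delta^{p-1}\,\mathcal E\big([(\pi-t-j\delta)/\delta]\big)\le\tfrac12B_j .$$

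The function $[4(\pi-t)-1]$ attains $0$ and $1$. By Lemma 1, its energy is at most $4B_L\le4\cdot2^{-L}\bar c<\eta$. This contradicts Observation 1. □

We close the section by showing that functions of small energy are almost constant on a booking. For $k(b)>0$, define the probability distribution

$$\mu:=\frac{b^+}{2b(V_+)}+\frac{b^-}{2b(V_-)} . \tag{2}$$

**Lemma 2.** *Let $b\in\mathcal K$ with $k:=k(b)>0$. Let $\bar f$ be a $\mu$-median of $f\colon V\to[0,1]$, and let $\delta\in(0,1]$.*

*(i) We have $\mu(|f-\bar f|\ge\delta)\le2\mathcal E(f)/(\delta^2k)$.*

*(ii) If $\mathcal E(f)<\delta^2k/2$, then $b(f\ge\bar f+2\delta)\le2\mathcal E(f)/\delta^2$.*

*Proof.* Put $H:=\mathcal E(f)/\delta^2$. For every $t$, the test function $[(f-t)/\delta]$ gives

$$\min\{b^\pm(f\ge t+\delta),\ b^\mp(f\le t)\}\le H. \tag{3}$$

Let $a^\pm:=kb^\pm/b(V_\pm)\le b^\pm$, so that $a^++a^-=2k\mu$. For $A:=\{f\ge\bar f+\delta\}$ and $B:=\{f\le\bar f\}$, the median property yields

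$$a^\pm(A)\le k-a^\pm(B)\le a^\mp(B).$$

Thus $a^\pm(A)\le H$ by (3). The lower tail is symmetric, and (i) follows. In case (ii), we have $b^\mp(f\le\bar f+\delta)\ge k-H>H$. The claim then follows from (3) with $t=\bar f+\delta$. □

## 3. Decomposition of the Relaxation by Hubs

Let $\nu$ be a probability distribution on $T$. We call $f\colon V\to[0,1]$ *admissible* for $\nu$ if $\nu(f>0)\le2/3$. We call $\nu$ a *$K$-hub* of $b$ if

$$\min\{b(f=1),\,k(b)\}\le K\,\mathcal E(f)\qquad\text{for all admissible } f. \tag{4}$$

We use one known result on random partitions, see Bartal (1996) for general metrics, and Klein et al. (1993) and Fakcharoenphol and Talwar (2003) for excluded minors.

**Proposition 1.** *Let $d$ be the shortest-path distance for nonnegative edge lengths on $G$, and let $\Delta>0$. In polynomial time, one can sample a partition of $T$ into parts of $d$-diameter at most $\Delta$ such that each $v\in T$ is padded with probability at least $1/2$. Padded means that all terminals within distance $\Delta/\beta$ of $v$ lie in the part of $v$. Here, $\beta\ge1$ can be chosen as $O(\log m)$ in general and as $O(1)$ if $G$ excludes a fixed minor.*

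We now state the main result.

**Theorem 2.** *Fix $\varepsilon\in(0,1]$. For every network, there is a random sequence of $O(\log m)$ distributions on $T$ that, for each $b\in\mathcal K$, contains a $K$-hub of $b$ with probability at least $\frac12m^{-1-\varepsilon}$. The following choices are possible, with constants depending only on $\varepsilon$.*

*(i) One can take $K=O(1)$. For $p=2$, this sequence can be sampled in polynomial time.*

*(ii) For every $p$, a sequence with $K=O(\beta^p)$ can be sampled in polynomial time.*

The exponent in the probability is optimal up to $\varepsilon$.

**Example 1.** Take $m/2$ entry-exit pairs, each joined by an edge of conductance $1$. Connect the pairs in a path by edges of conductance $1/(3K)$. The booking that equals $1$ on one pair and $0$ elsewhere lies in $\mathcal K$. By (4) for the indicator function of this pair, every $K$-hub puts mass greater than $2/3$ on it. Hence no distribution is a hub of two of these bookings.

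We prove Theorem 2 after two lemmas. Call a terminal $v$ *light* if $\nu_v\le2/3$, and put $c_0:=10^{-6}$. For $\Lambda\ge1$, a *$\Lambda$-probe* for $\nu$ is a random function $\varphi\colon V\to[0,1]$ with

$$\mathbb E\sum_{e:\ e\cap\{g=1\}\ne\emptyset}c_e|\nabla_e\varphi|^p\le\Lambda\,\mathcal E(g)\quad\text{for all admissible } g, \tag{5}$$

$$\mathbb E\big(\varphi(v)-\nu(\varphi)\big)^2\ge c_0\quad\text{for all light } v. \tag{6}$$

The total energy of a probe may be very large. Condition (5) says that it is small on every region that is weakly connected to $\nu$.

**Lemma 3.** *Every $\nu$ has a $5$-probe. For $p=2$, it is obtained from a semidefinite program.*

*Proof.* For unit vectors $X_v$, $v\in V$, put $t_{uv}:=\min\{1,\,24(1-\langle X_u,X_v\rangle)\}$. Consider

$$\min\ \sum_{uv\in E}c_{uv}\|X_u-X_v\|^p\quad\text{s.t.}\quad\sum_u\nu_ut_{uv}\ge\tfrac16\ \text{ for all light } v. \tag{7}$$

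Orthonormal vectors are strictly feasible. For $p=2$, Problem (7) is a semidefinite program in the Gram matrix. Let $X$ be feasible and optimal up to an additive error $\eta$.

Let $g$ be admissible with $A:=\{g=1\}\neq\emptyset$. Let $\vartheta_v$ be $g(v)$ times a right angle, and define

$$X'_v:=(\cos\vartheta_v\,X_v,\ \sin\vartheta_v).$$

We show that $X'$ is feasible. Fix a light $v$ and put $s:=\sin\vartheta_v$. For $u\in T$, let $a:=1-t_{uv}/24$. Then $\langle X_u,X_v\rangle\le a$ and $a\ge1/2$. The Cauchy–Schwarz inequality gives

$$\langle X'_u,X'_v\rangle\le\sqrt{a^2+s^2(1-a^2)}\le a+\frac{s^2(1-a^2)}{2a}\le a+\tfrac32s^2(1-a).$$

Hence $t'_{uv}\ge t_{uv}-\frac32s^2$. The set $U:=\{g=0\}$ has $\nu(U)\ge1/3$. For $u\in U$, we have $\langle X'_u,X'_v\rangle\le a\cos\vartheta_v\le a-s^2/4$, and thus $t'_{uv}\ge\min\{1,t_{uv}+6s^2\}$.

If $6s^2\ge1$ or $\sum_{u\in U}\nu_ut_{uv}\ge1/6$, the terms in $U$ alone satisfy the constraint of $v$. Otherwise, these terms increase by at least

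$$6s^2\sum_{u\in U}\nu_u(1-t_{uv})\ge s^2,$$

and the other terms decrease by at most $\frac23\cdot\frac32s^2=s^2$. So $X'$ is feasible.

Next, for every edge $e=uv$,

$$\|X'_u-X'_v\|^2\le4|\nabla_eg|^2+\cos\vartheta_u\cos\vartheta_v\,\|X_u-X_v\|^2 .$$

The last term vanishes if $e$ meets $A$. We raise this inequality to the power $p/2\le1$ and compare the objective values of $X$ and $X'$. With Observation 1, we obtain

$$\sum_{e=uv:\ e\cap A\neq\emptyset}c_e\|X_u-X_v\|^p\le4\mathcal E(g)+\eta\le5\mathcal E(g). \tag{8}$$

Finally, let $\xi$ be a standard Gaussian vector and $\zeta$ an independent uniform angle. As in Rahimi and Recht (2007), put

$$\varphi(v):=\tfrac12+\tfrac12\cos(\langle\xi,X_v\rangle+\zeta).$$

Then $\mathbb E|\varphi(u)-\varphi(v)|^p\le\|X_u-X_v\|^p$, so (8) implies (5). The covariance of $\varphi(u)$ and $\varphi(v)$ is $\frac18\exp(\langle X_u,X_v\rangle-1)$. For light $v$, this gives

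$$\mathbb E\big[(\varphi(v)-\tfrac12)(\varphi(v)-\nu(\varphi))\big]\ge\frac18\sum_u\nu_u\frac{t_{uv}}{48}\ge\frac1{2304}.$$

Since $\varphi(v)$ has variance $1/8$, the Cauchy–Schwarz inequality yields (6). □

Problem (7) is not convex for $p<2$. In that case, we use edge lengths instead.

**Lemma 4.** *For every $\nu$, an $O(\beta^p)$-probe can be sampled in polynomial time.*

*Proof.* Let $d$ be the shortest-path distance for lengths $\ell\ge0$. Since $d(u,v)$ is concave in $\ell$, the problem

$$\min\ \sum_ec_e\ell_e^p\quad\text{s.t.}\quad\sum_u\nu_u\min\{1,d(u,v)\}\ge\tfrac13\ \text{ for all light } v \tag{9}$$

is convex. Its constraints have the usual compact linear formulation, and $\ell\equiv1$ is feasible. Let $\ell$ be feasible and optimal up to $\eta$.

Let $g$ be admissible with $A:=\{g=1\}\ne\emptyset$. Put $\ell'_e:=2|\nabla_eg|$ if $e$ meets $A$, and $\ell'_e:=\max\{\ell_e,2|\nabla_eg|\}$ otherwise. If $g(v)\ge1/2$, then $v$ has $\ell'$-distance at least $1$ from $\{g=0\}$, which has mass at least $1/3$. If $g(v)\le1/2$, every path from $v$ that meets $A$ has $\ell'$-length at least $1$, and no other path becomes shorter. Hence $\ell'$ is feasible. As in (8),

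$$\sum_{e\cap A\ne\emptyset}c_e\ell_e^p\le5\mathcal E(g).$$

Sample a partition from Proposition 1 with $\Delta=1/6$, and select each part independently with probability $1/2$. Let $S$ be the set of padded terminals in selected parts. Put $\varphi:=[1-6\beta\,d(\cdot,S)]$, with $\varphi:=0$ if $S$ is empty. Since $|\nabla_e\varphi|\le6\beta\ell_e$, Condition (5) holds with $\Lambda=5(6\beta)^p$.

A light terminal $v$ lies in $S$ with probability at least $1/4$, and then $\varphi(v)=1$. By (9), the parts not containing $v$ have total mass at least $1/5$. Moreover, $\varphi$ vanishes on every unselected part. Thus $\mathbb E|\varphi(v)-\nu(\varphi)|\ge1/40$, which implies (6). □

In computations, real numbers are rounded to polynomially many bits. By Observation 1 and the constant slack in the estimates, this only affects constants.

> **Algorithm 1: Sampling Hub Candidates**
>
> **Input:** Network, step size $\gamma\in(0,1/2]$, number of steps $N$.
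>
> 1. Let $\nu^0$ be uniform on $T$.
> 2. For $j=0,\dots,N-1$, draw a $\Lambda$-probe $\varphi$ for $\nu^j$ and an independent uniform sign $\sigma$. Set $\nu^{j+1}_v:=\nu^j_v\big(1+\gamma\sigma(\varphi(v)-\nu^j(\varphi))\big)$.
> 3. Return $\nu^0,\dots,\nu^N$.

Every $\nu^j$ is a positive probability distribution on $T$.

*Proof of Theorem 2.* By Lemmas 3 and 4, it suffices to prove the probability bound for Algorithm 1 with $K=O(\Lambda)$. Fix $b\in\mathcal K$. We may assume $k:=k(b)>0$, since otherwise (4) is trivial. Let $\mu$ be given by (2), put $q:=1+\varepsilon$, and define

$$Z(\nu):=\prod_{v:\ \mu_v>0}(\nu_v/\mu_v)^{q\mu_v}.$$

The inequality of arithmetic and geometric means gives $Z\le1$. Moreover, $Z(\nu^0)\ge m^{-q}$. We show that $Z$ grows in expectation as long as no hub has been found.

Let $K\ge144$, and suppose that $\nu$ is not a $K$-hub. Then some admissible $f$ satisfies $K\mathcal E(f)<\min\{b(f=1),k\}$. Apply Lemma 2 with $\delta=1/6$. Part (ii) shows that $\bar f>2/3$, and part (i) then gives

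$$\mu(f\le1/2)\le72/K\le1/2. \tag{10}$$

For a probe $\varphi$, put

$$\psi:=\varphi-\nu(\varphi),\qquad D:=\mu(\psi),\qquad M:=\mu(\psi^2),\qquad W:=M-D^2.$$

All terminals with $f>0$ are light. Hence (6) and (10) imply $\mathbb EM\ge c_0/2$.

We next bound $W$, the variance of $\varphi$ under $\mu$. The function $\tilde\varphi:=\min\{\varphi,[4f-1]\}$ equals $\varphi$ on $\{f\ge1/2\}$. It vanishes outside $\{g=1\}$, where $g:=[4f]$ is admissible. Further, $|\nabla_e\tilde\varphi|\le\max\{|\nabla_e\varphi|,4|\nabla_ef|\}$. Consequently, (5) gives

$$\mathbb E\,\mathcal E(\tilde\varphi)\le16(\Lambda+1)\,\mathcal E(f)\le32\Lambda k/K .$$

The variance $W$ is at most the mean squared deviation of $\varphi$ from a $\mu$-median of $\tilde\varphi$. By Lemma 2(i) and (10), for every $\delta\in(0,1]$,

$$\mathbb EW\le\delta^2+\frac{64\Lambda}{\delta^2K}+\frac{72}K .$$

Choose $\delta^2=\varepsilon c_0/16$, and then $K=O(\Lambda)$ so large that $\mathbb EW\le\varepsilon c_0/8$. It follows that

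$$\mathbb E[qD^2-M]=\mathbb E[\varepsilon M-qW]\ge\varepsilon c_0/4. \tag{11}$$

Let $\nu'$ be the next distribution. We use $\log(1+z)\ge z-z^2/2-|z|^3$ for $|z|\le1/2$ and average over the sign. This yields

$$\mathbb E_\sigma\frac{Z(\nu')}{Z(\nu)}\ge\cosh(q\gamma D)\,e^{-q\gamma^2M/2-q\gamma^3}\ge1+\frac{q\gamma^2}2(qD^2-M)-4\gamma^3 .$$

For $\gamma:=\varepsilon c_0/40$, Inequality (11) gives $\mathbb EZ(\nu')\ge(1+\gamma^3)Z(\nu)$.

Choose $N=O(\log m)$ with $(1+\gamma^3)^N\ge2m^q$. Let $J$ be the first index for which $\nu^J$ is a $K$-hub, with $J:=N$ if there is none. The process $(1+\gamma^3)^{-j}Z(\nu^j)$, stopped at $J$, is a submartingale. Therefore,

$$m^{-q}\le\mathbb E\big[(1+\gamma^3)^{-J}Z(\nu^J)\big]\le\Pr(J<N)+\tfrac12m^{-q}.\qquad\square$$

We now pass from one booking to all bookings. Let $\mathcal T:=\{\eta,2\eta,\dots,2^L\eta\}$.

**Theorem 3.** *There is an absolute constant $K$ with the following properties. Every network has a list of $\operatorname{poly}(m,L)$ distributions that contains a $K$-hub of every $b\in\mathcal K$. It also has $\operatorname{poly}(m,L)$ polyhedra $P_i$ with*

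$$\mathcal K\subseteq\bigcup_iP_i\subseteq8K\,\mathcal K .$$

*Under Assumption 1, the set $\mathcal F$ therefore agrees with a union of this many polyhedra up to a factor $O((\omega L)^{p-1})$.*

*Proof.* For $b\in\mathcal K$, round each $\min\{b_v,\bar c\}$ down to an element of $\{0\}\cup\{2^j\eta/m:j\ge0\}$. The resulting bookings $b'$ lie in $\mathcal K$, and there are at most $O(L)^m$ of them. Apply Theorem 2(i) with $\varepsilon=1$, and denote its constant by $K_0$. By a union bound, $O(m^3\log 2L)$ independent runs contain a $K_0$-hub of every $b'$ with positive probability.

Since $k(b)\le\bar c$, every set $A$ satisfies

$$\min\{b(A),k(b)\}\le2\min\{b'(A),k(b')\}+\eta .$$

By Observation 1, a $K_0$-hub of $b'$ is thus a $K$-hub of $b$ for $K:=3K_0$.

For each $\nu$ in the list, each $\tau\in\mathcal T$, and each choice of sign, define

$$P:=\{b\ge0:\ b(V_\pm)\le\tau,\ \ b(f=1)\le K\mathcal E(f)\text{ for all admissible } f\text{ with }2K\mathcal E(f)\le\tau\}.$$

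This is a polyhedron, because only finitely many sets $\{f=1\}$ occur.

Given $b\in\mathcal K$, choose a hub $\nu$, the smallest $\tau\ge k(b)$, and a sign attaining $k(b)$. If $\tau>\eta$, then $k(b)>\tau/2$ and (4) gives $b\in P$. If $\tau=\eta$, the constraints indexed by $f$ are void.

Conversely, $\nu$ is a $2K$-hub of every $b\in P$. For any $f\colon V\to[0,1]$, one of $[2f-1]$ and $[1-2f]$ is admissible. Hence $\min\{b^+(f=1),b^-(f=0)\}\le8K\mathcal E(f)$. The last claim follows from Theorem 1. □

## 4. Computing Technical Capacities

The polyhedra in Theorem 3 may have exponentially many facets. We now replace them by sets over which we can optimize.

We say that a randomized algorithm for (TC) has *factor* $\alpha$ if two conditions hold:

(a) Every output $b$ satisfies $b\in\mathcal C$ and $b/\alpha\in\mathcal F$.

(b) For each fixed $b^*\in\mathcal C\cap\mathcal F$, with probability at least $3/4$ it outputs some $b$ with $w(b)\ge w(b^*)$.

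If $0\in\mathcal C$, then $b/\alpha$ is always feasible for (TC), and with probability at least $3/4$ it is an $\alpha$-approximate solution in the usual sense.

Both algorithms below first run Algorithm 1 independently $4m^2$ times with $\varepsilon=1$. By Theorems 1 and 2, the resulting list contains a $K$-hub of $b^*/\omega^{p-1}$ with probability at least $1-e^{-2}>3/4$.

### 4.1. Computing Technical Capacities for Linear Flows

**Theorem 4.** *Let $p=2$ and let Assumption 1 hold. Then (TC) has a randomized polynomial-time algorithm with factor $O(\omega)$.*

*Proof.* We use Theorem 2(i), so that $K=O(1)$. For $s,t\in V$, let $h=h_{st}$ be a potential of the unit load from $s$ to $t$. The Laplacian is symmetric, so the potential of any load $x$ satisfies $\pi_s-\pi_t=x(h)$.

Fix $\nu$ in the list, $\tau\in\mathcal T$, and a sign. Put $\rho:=4K/\tau$, and let $\theta=\theta_{st}$ be a $\nu$-median of $h$. Let $P$ consist of all $b\ge0$ with $b(V_\pm)\le\tau$ and

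$$b^+\big((h-\theta-\rho)_+\big)\le1,\qquad b^-\big((\theta-\rho-h)_+\big)\le1\qquad\text{for all } s,t\in V. \tag{12}$$

The algorithm maximizes $w$ over $\mathcal C\cap\omega P$ for each such $P$ and returns the best solution. These are polynomially many linear programs.

We first prove (a). Let $b\in P$ and $x\in\mathcal U(b)$. The positive and negative parts $x^+,x^-$ of $x$ have the same mass, which is at most $\tau$. Thus

$$x(h)=x^+(h-\theta)+x^-(\theta-h)\le2+2\rho\tau=2+8K .$$

By linearity, $b/(2+8K)\in\mathcal F$.

For (b), put $b:=b^*/\omega$ and $k:=k(b)$. Every $x\in\mathcal U(b)$ satisfies $x(h)\le1$. Choose a $K$-hub $\nu$ of $b$, the smallest $\tau\ge k$, and a sign attaining $k$. We show that $b\in P$.

Lemma 1 and Observation 1 imply that the range of $h$ is at most $1/\eta$. Hence (12) is void for $\tau=\eta$, and we may assume $k>\tau/2$. The function $f:=[(h-\theta)/\rho]$ is admissible, and Lemma 1 gives $\mathcal E(f)\le1/\rho$. Since $K/\rho=\tau/4<k/2$, Condition (4) yields $b(h\ge\theta+\rho)<k/2$.

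The exits in $\{h<\theta+\rho\}$ therefore have capacity greater than $k/2$. They can absorb the full injection of all entries in $\{h\ge\theta+\rho\}$. The resulting load $x$ satisfies

$$1\ge x(h)\ge b^+\big((h-\theta-\rho)_+\big).$$

The second inequality in (12) is symmetric. □

Applied to the list of Theorem 3, this proof also shows that for $p=2$ the set $\mathcal F$ is a union of polynomially many polyhedra up to a factor $O(\omega)$.

### 4.2. Computing Technical Capacities for Nonlinear Flows

For $r\ge2$, we call $b$ *$r$-balanced* if $b(T)\le r\,k(b)$. Equal total entry and exit capacities correspond to $r=2$. This value also suffices if the throughput is maximized over a down-closed $\mathcal C$, since the larger side can then be scaled down.

**Theorem 5.** *Let Assumption 1 hold and let $r\ge2$ be given. If Condition (b) is restricted to $r$-balanced bookings $b^*$, then (TC) has a randomized polynomial-time algorithm with factor*

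$$O\big(r\,\beta^p\,(\omega\log2\kappa)^{p-1}\big).$$

*For gas, this is $O(r\sqrt{\omega\log2\kappa})$ if $G$ is planar or excludes another fixed minor. It is $O(r\log^{3/2}m\,\sqrt{\omega\log2\kappa})$ in general.*

We pass from test functions to metrics, as in Leighton and Rao (1999). For $y\in\mathbb R^E_{\ge0}$, let $d_y$ be the shortest-path distance for the lengths $y_e^{1/p}$, and put

$$R_y(v):=\min\Big\{\sum_u\nu'_u\,d_y(u,v)^p:\ 0\le\nu'\le\nu,\ \nu'(T)=\tfrac23\Big\}.$$

For each path, $(\sum_ey_e^{1/p})^p$ is concave and positively homogeneous in $y$. Hence so is $R_y(v)$. Take $K=O(\beta^p)$ from Theorem 2(ii), put $K_1:=65\beta^p+2K$ and $K_2:=32r(K+K_1)$, and define the convex set

$$Q(\nu):=\{b\ge0:\ b(R_y)\le K_2\,c^\top y\ \text{ for all } y\ge0\}.$$

**Lemma 5.** *For every $\nu$, we have $Q(\nu)\subseteq24K_2\,\mathcal K$. If $\nu$ is a $K$-hub of an $r$-balanced $b\in\mathcal K$, then $b\in Q(\nu)$.*

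*Proof.* Let $b\in Q(\nu)$ and $f\colon V\to[0,1]$. Put $y_e:=|\nabla_ef|^p$, so that $d_y(u,v)\ge|f(u)-f(v)|$. If $\nu(f\le1/2)\ge1/2$, then $R_y\ge\frac16\,2^{-p}\ge\frac1{24}$ on $\{f=1\}$. Otherwise, the same bound holds on $\{f=0\}$. This proves the first claim.

For the second claim, we may assume $k:=k(b)>0$ and $y\ne0$. Scale $y$ so that $c^\top y=k/K_1$, and write $d:=d_y$.

We first show that some terminal $z$ satisfies $\mu(d(z,\cdot)\le1)\ge1/4$. Suppose not. Proposition 1 with $\Delta=1$ gives a partition in which the padded terminals have $\mu$-mass at least $1/2$. Every part has mass less than $1/4$. Choose parts whose padded terminals form a set $S$ of mass between $1/8$ and $3/8$. The function $[1-\beta d(\cdot,S)]$ takes each of the values $0$ and $1$ on mass at least $1/8$. Its energy is at most $\beta^pk/K_1<k/64$. This contradicts Lemma 2(i) with $\delta=1/2$.

The function $f:=[2-d(z,\cdot)]$ now satisfies $b(f=1)\ge k/2>K\mathcal E(f)$. By (4), it is not admissible, so $\nu(d(z,\cdot)<2)>2/3$. With $h:=(d(z,\cdot)-2)_+$, it follows that

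$$R_y\le(h+4)^p\le2h^p+32 .$$

We bound $b(h^p)$ by the truncation method of Maz'ya (2011). The functions $h_j:=[2^{-j}h-1]$, $j\in\mathbb Z$, are admissible. Balance and (4) give $b(h\ge2^{j+1})\le rK\mathcal E(h_j)$. Moreover, $\sum_j2^j|\nabla_eh_j|\le|\nabla_eh|\le y_e^{1/p}$. Therefore,

$$b(h^p)\le16\sum_j2^{jp}\,b(h\ge2^{j+1})\le16rK\sum_j2^{jp}\mathcal E(h_j)\le16rK\,c^\top y .$$

Together with $b(T)\le rk=rK_1c^\top y$, this gives $b(R_y)\le K_2c^\top y$. □

*Proof of Theorem 5.* The values $R_y(v)$ are computed by shortest paths and sorting. For a given $b$, we can thus maximize the concave function $y\mapsto b(R_y)$ over $\{y\ge0:c^\top y=1\}$, up to an additive error $K_2/2$, in polynomial time. If the value found is at most $5K_2/4$, then $b\in2Q(\nu)$. Otherwise, we obtain a violated inequality of $Q(\nu)$. Since $\mathcal C$ is bounded, it remains valid and violated when its coefficients are rounded down to a fixed grid of polynomial bit length.

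We use this routine in the ellipsoid method, with a binary search on the objective value (Grötschel et al. 1988). Whenever $\mathcal C\cap\omega^{p-1}Q(\nu)$ is nonempty, this yields a point of $\mathcal C\cap2\omega^{p-1}Q(\nu)$ whose value is at least the maximum over the former set. We return the best such point over all $\nu$ in the list.

The second claim of Lemma 5 gives (b). The first claim and Theorem 1 give (a) with $\alpha=96K_2(4\omega L)^{p-1}$. □

### 4.3. Dependence on the Potential Bounds

Finally, we show that the exponent of $\omega$ in Theorem 4 cannot be lowered.

**Proposition 2.** *Let $p=2$ and $\varepsilon\in(0,1)$. Unless NP = RP, no randomized polynomial-time algorithm for (TC) under Assumption 1 has factor $O(\omega^{1-\varepsilon})$.*

*Proof.* Take a 3-SAT formula with $N$ variables. Represent the two literals of variable $i$ by an entry $u_i$ and an exit $v_i$. Join each terminal to a center $o$ with conductance $1$. Define $h_i$ on $T$ by

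$$h_i(u_i)=1,\qquad h_i(v_i)=-1,\qquad h_i(u_j)=-2,\qquad h_i(v_j)=2\qquad(j\ne i).$$

Put $\lambda:=1/(128N^2)$. Add a node $t$, joined to every terminal with conductance $3\lambda$. Add nodes $s_i$, joined to each terminal $v$ with conductance $(3+h_i(v))\lambda$. For $M\ge1$, the potential intervals are $[-M,1]$ at $s_i$, $[0,M]$ at $t$, and $[-M,M]$ elsewhere. Thus $\omega=2M$.

The values of $h_i$ sum to zero, so (1) gives

$$6N(\pi_{s_i}-\pi_t)=\sum_{v\in T}h_i(v)(\pi_v-\pi_o).$$

A unit load $x$ from an entry to an exit has potential range at most $2$. Hence $|\pi_v-\pi_o-x_v|\le16N\lambda$ on $T$, and the sum differs from $x(h_i)$ by at most $1/2$. Consequently, $\pi_{s_i}-\pi_t\ge1/(4N)$ for the pair $(u_i,v_i)$, and $\pi_{s_i}-\pi_t<0$ for every other entry-exit pair.

Let $\mathcal C$ require that all sums $b_{u_i}+b_{v_i}$ equal a common value $z\le M$, and that the capacities of the literals of each clause sum to at least $z$. The objective is $z$.

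If the formula is satisfiable, give capacity $z=M/(2N)$ to the true literals and $0$ to the others. Every load is then a nonnegative combination of entry-exit pairs other than the $(u_i,v_i)$, and its potential range is at most $2Nz=M$. Normalizing $\pi_t=0$ shows that the booking is feasible.

If the formula is unsatisfiable and $z>0$, some $i$ has $b_{u_i},b_{v_i}\ge z/3$. Otherwise, the literals of capacity at least $z/3$ would form a satisfying assignment. Feasibility then forces $z\le12N$.

The gap is $M/(24N^2)$. For a suitable $M$ polynomial in $N$, it exceeds the assumed factor. □

## 5. Conclusion

We studied technical capacities as a vector of radii of robust feasibility in passive networks with overlapping potential intervals. The main result is that polynomially many hubs serve all bookings of the relaxation up to an absolute constant, for every topology. For linear flows and uniform bounds, this gives a constant-factor algorithm. For gas networks with uniform bounds and comparable total entry and exit capacities, it gives the factor $O(\sqrt{\log2\kappa})$ in the planar case and $O(\log^{3/2}m\,\sqrt{\log2\kappa})$ in general.

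The constants in our proofs are very large, and we make no claim about practical performance. It remains open whether the dependence on $r$ in Theorem 5 can be removed without losing other factors. Compressors and flow bounds are not covered and are natural topics for further work.
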